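# Empirical Bayes Inference and Sensitivity Analysis with Many Hyperparameters: What a Single Markov Chain Can Deliver

Claude

*Autonomous unpublished manuscript*

**Abstract**

A family of priors indexed by a $k$-dimensional hyperparameter $h$ determines a marginal likelihood $m(h)$ and posterior expectations $I(h)$. Doss and Linero proposed estimating $I(\cdot)$, $m(\cdot)$ and $\arg\max_h m(h)$ from a single fully-Bayes Markov chain, as a method that scales with dimension. We ask how long that chain must be when $k$ is large. Our main setting has a normal conditional distribution for $h$ and posteriors that satisfy a Poincaré inequality; the marginal likelihood may have exponentially many modes. The Rao-Blackwellized estimates can need $e^{ck}$ draws for all three problems, but the problems differ greatly in difficulty. With error averaged over the posterior distribution of $h$, a regression recovers $I(\cdot)$ to any fixed accuracy from polynomially many draws. For the function $m(\cdot)$, a run of length $k^{\Theta(\log k)}$ is necessary and sufficient. For its argmax, every estimator needs exponentially many draws, whatever hyperprior is used. The upper bounds do not involve the dimension of the parameter. They rest on dimension-free estimates for the heat equation, and they show in particular that Gaussian convolutions of strongly log-concave distributions can be estimated in total variation from quasi-polynomially many observations.

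*Key words and phrases:* Curse of dimensionality, Gaussian mixture, hyperparameter selection, Markov chain Monte Carlo, Poincaré inequality, polynomial approximation, Rao-Blackwellization.

## 1 Introduction

Suppose that data $y$ have likelihood $\ell_y(\theta)$ and that the prior is to be taken from a family $\{\nu_h,\ h\in\mathcal H\}$, where $\mathcal H\subseteq\mathbb R^k$. Three objects are of interest. Sensitivity analysis concerns $I(h)=E[g(\theta)\mid h,y]$, for a given function $g$. Comparison of priors concerns $m(h)=\int\ell_y(\theta)\nu_h(\theta)\,d\theta$, up to a constant factor. Empirical Bayes inference concerns $\arg\max_h m(h)$.

Doss and Linero (2024) obtain all three from one simulation. They give $h$ a prior $\pi_h$ and run a Markov chain $(h_i,\theta_i)$ for the joint posterior. The marginal posterior density $p=\pi_{h\mid y}$ is proportional to $m\,\pi_h$. Their estimates are

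$$
\hat p_n(h)=\frac1n\sum_{i=1}^n\pi(h\mid\theta_i,y),\qquad
\hat I_n(h)=\frac{\sum_i g(\theta_i)\,\pi(h\mid\theta_i,y)}{\sum_i\pi(h\mid\theta_i,y)},
\tag{1.1}
$$

together with the maximizer of $\hat p_n/\pi_h$. No grid on $\mathcal H$ is needed, and they prove convergence at the rate $n^{1/2}$ for every fixed $k$.

A rate for fixed $k$ does not say how the necessary chain length grows with $k$. The estimates (1.1) reweight the draws, and such weights are known to degenerate in high dimensions (Bengtsson et al., 2008; Chatterjee and Diaconis, 2018). Section 3.2 confirms that (1.1) needs exponentially many draws even in a normal model. The question is whether this is a defect of the estimates, or whether a shorter run does not contain the information.

This paper answers that question for a nonparametric class of models, given by conditions C1–C3 below. For fixed accuracy, the worst-case chain lengths are as follows.

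| Target | Measure of error | Rao-Blackwellization | Best use of the run |
|---|---|---|---|
| $I(\cdot)$ | $L_2(p)$ | at least $e^{ck}$ | at most $k^{C}$ |
| $m(\cdot)$ | relative error, averaged over $p$ | at least $e^{ck}$ | $k^{\Theta(\log k)}$ |
| $\arg\max_h m(h)$ | Euclidean distance | at least $e^{ck}$ | at least $e^{ck}$ |

The second line is the principal result, and its idea is simple. The estimate $\hat p_n$ is a mixture of normal densities. If their variance is inflated by a factor of order $k$, it becomes an accurate estimate of a heavily smoothed version of $p$, with no dependence on dimension. We show that undoing the smoothing costs only a factor $k^{O(\log k)}$. The third line is compatible with the second because a high-dimensional posterior has almost no mass near its mode.

Section 2 states the results and compares them with earlier work. Section 3 gives two illustrations. The theorems are proved in the Supplement, which follows Section 3.

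## 2 Estimation of the Marginal Likelihood, Posterior Expectations, and the Argmax

The first three parts of this section treat the three lines of the table, beginning with the marginal likelihood. The fourth reviews related work.

Throughout, $k\ge2$, $\epsilon\in(0,1/2]$ and $\delta\in(0,1)$. We write $\phi_s$ for the $\mathcal N(0,s\,\mathrm{Id})$ density and $\mathcal P_D$ for the polynomials on $\mathbb R^k$ of degree at most $D$. The norm of $L_2(\lambda)$ is $\|\cdot\|_\lambda$, and $\|\cdot\|$ is that of $L_2(p)$. A density $e^{-V}$ is *strongly log-concave* if $V(x)-|x|^2/2$ is convex. A distribution has *Poincaré constant* $\sigma^2$ if $\operatorname{Var}f\le\sigma^2E|\nabla f|^2$ for all smooth square-integrable $f$.

### 2.1 The Marginal Likelihood Function

Fix $\sigma\ge1$. Let $\mathcal M_\sigma$ be the set of distributions $\mu$ on $\mathbb R^k$ such that each of the measures

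$$
e^{z\cdot x-t|x|^2/2}\,\mu(dx),\qquad z\in\mathbb R^k,\quad 0\le t\le2,
\tag{2.1}
$$

is finite and, once normalized, has Poincaré constant $\sigma^2$. The letters $C$ and $c$, with or without subscripts, denote positive constants that depend at most on $\sigma$. We use the following conditions, which are discussed after the theorem.

- **C1** Each $(h_i,\theta_i)$ has the joint posterior distribution. For some $\tau\ge1$ and all square-integrable $f$, the variance of $n^{-1}\sum_{i\le n}f(h_i,\theta_i)$ is at most $\tau\operatorname{Var}(f)/n$.
- **C2** After a linear change of coordinates, the distribution of $h$ given $(\theta,y)$ is $\mathcal N(X,\mathrm{Id})$, for a known function $X=X(\theta)$.
- **C3** The posterior distribution $\mu$ of $X$ belongs to $\mathcal M_\sigma$.

Under C2 we have $p=\mu*\phi_1$. Put $X_i=X(\theta_i)$ and $S=4\sigma^2k$, and form the inflated estimate

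$$
\hat p_{n,S}(h)=\frac1n\sum_{i=1}^n\phi_S(h-X_i).
$$

Choose $\tilde\mu\in\mathcal M_\sigma$ to minimize $\|\tilde\mu*\phi_S-\hat p_{n,S}\|_{\rm TV}$ to within $1/n$. Since $L_1$ is separable, the choice can be made measurably. We estimate $p$ by $\tilde p=\tilde\mu*\phi_1$, and $m$ by $\tilde p/\pi_h$.

The lower bounds use the *location model*, in which $\theta\in\mathbb R^k$, $\nu_h=\mathcal N(h,\mathrm{Id})$, and $\ell_y$ is proportional to a strongly log-concave density. With a flat hyperprior, C2 and C3 hold for $X=\theta$ and $\sigma=1$. An *exact run* consists of either $n$ independent posterior draws or $n$ cycles of the stationary Gibbs sampler that alternates between $h$ and $\theta$. An *estimator* may use the run and the priors in any way, but, like (1.1), it sees the likelihood only through the run.

**Theorem 1**

1. *Assume C1–C3. If $n\ge(\tau/\delta)\,k^{C\log(k/\epsilon)}$, then $\|\tilde p-p\|_{\rm TV}\le\epsilon$ with probability at least $1-\delta$.*
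2. *Let $k$ be large and $n\le k^{c\log k}$. For every estimator of $p$ from an exact run, there is a location model with flat hyperprior in which its total variation error exceeds $1/3$ with probability at least $0.9$.*

Twice the total variation error equals $\int|\tilde p/p-1|\,p$. This is the posterior mean of the relative error in the estimated marginal likelihood.

**Conditions C1–C3** Condition C1 bounds the integrated autocorrelation time. Under C2 and C3, the stationary two-block Gibbs sampler satisfies it with $\tau=2(1+\sigma^2)$; see Section S-1.

Condition C2 holds when $h$ enters linearly in the mean of a normal prior and $\pi_h$ is normal or flat.

The Poincaré inequality in C3 is the usual condition for rapid mixing of Langevin dynamics, and the family (2.1) is familiar from stochastic localization (Chen and Eldan, 2022). The class $\mathcal M_1$ contains all strongly log-concave distributions. Multiplying a density by a function with values in $[1,K]$ multiplies $\sigma^2$ by at most $K$, and taking products leaves $\sigma$ unchanged. For example, the $k$-fold product of $\frac12\mathcal N(-3,1)+\frac12\mathcal N(3,1)$ satisfies C3 with $\sigma$ independent of $k$, and the corresponding $p$ has $2^k$ modes.

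### 2.2 Regression in Place of Reweighting

The estimates (1.1) discard the draws $h_i$. But $I$ is the regression function of $g(\theta_i)$ on $h_i$, and under C2, $\nabla\log p$ is the regression function of $X_i-h_i$ on $h_i$. We therefore define

$$
\tilde I=\arg\min_{q\in\mathcal P_D}\sum_{i=1}^n\big(g(\theta_i)-q(h_i)\big)^2,\qquad
\tilde L=\arg\min_{q\in\mathcal P_D}\sum_{i=1}^n\big|X_i-h_i-\nabla q(h_i)\big|^2.
$$

Both are linear least squares problems, and $\tilde L-\log\pi_h$ estimates $\log m$ up to an additive constant. The estimate $\tilde I$ makes sense for any family of priors and any parameter space. In that generality we replace C2 and C3 by the following condition.

- **C4** The set $\mathcal H$ is open and convex and, after a linear change of coordinates, $p$ is strongly log-concave. The missing information satisfies $\operatorname{Cov}(\nabla_h\log\nu_h(\theta)\mid h,y)\preceq\kappa\,\mathrm{Id}$ for all $h$, where $\kappa\ge1$. The function $I$ is continuously differentiable, with the usual gradient $\operatorname{Cov}(g(\theta),\nabla_h\log\nu_h(\theta)\mid h,y)$.

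**Theorem 2** *Assume C1 and $E[g(\theta)^4\mid y]\le1$. There are constants $C_1,C_2$ such that, if $n\ge(\tau/\delta)(kD)^{C_2D}$, each of the following holds with probability at least $1-\delta$.*

1. *Under C2 and C3, with $D=\lceil C_1\log^3(1/\epsilon)\rceil$, we have $\|\tilde I-I\|\le\epsilon$.*
2. *Under C2 and C3, with $D=\lceil C_1\log^3(k/\epsilon)\rceil$, we have $\inf_{a\in\mathbb R}\|\tilde L-\log\pi_h-\log m-a\|\le\epsilon$.*
3. *Under C4, with $D=\lceil C_1\kappa\,\epsilon^{-2}\log(1/\epsilon)\rceil$, we have $\|\tilde I-I\|\le\epsilon$. In this case the constants are absolute.*

In Parts 1 and 3 the degree does not depend on $k$, so the chain length and the cost of the regression are polynomial in $k$. We do not know how to compute $\tilde\mu$ in Theorem 1 efficiently. Part 2 gives an estimate of $m$ that is computable in quasi-polynomial time, at the price of a larger exponent.

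**Remark 1** The main step is to show that polynomials approximate well under the unknown distribution $p$. We prove that for every strongly log-concave $p$, in every dimension,

$$
\inf_{q\in\mathcal P_D}\|\varphi*\phi_t-q\|\le(1+t)^{-(D+1)/2}\,\|\varphi\|_{p*\phi_t}.
\tag{2.2}
$$

The constant is sharp: equality holds when $p=\phi_1$ and $\varphi$ is a Hermite polynomial of degree $D+1$ for $\phi_{1+t}$.

### 2.3 The Argmax

**Theorem 3** *Let $k$ be large, and let $\pi_h$ be flat or any proper distribution. There are two location models with the following properties.*

1. *Their marginal likelihoods have unique maximizers $h_0^*$ and $h_1^*$, and $|h_0^*-h_1^*|\ge c\sqrt k$.*
2. *Under the prior $\nu_{h_0^*}$, their posterior means of the first coordinate of $\theta$ differ by at least $c\sqrt k$.*
3. *The distributions of their exact runs are within $2ne^{-ck}$ in total variation.*

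*Consequently, if $n\le e^{ck}/10$, every estimator of the argmax has error at least $c\sqrt k/2$ with probability at least $0.4$ in one of the two models.*

Under a flat hyperprior, a single posterior draw is already within $O(\sqrt k)$ of the argmax. A run of subexponential length thus gains at most a constant factor in the worst case. Part 2 shows that the averaged error in Theorem 2 cannot be replaced by a supremum over a region containing the argmax.

**Remark 2** The obstruction comes from fixing the hyperprior in advance. In the location model, stochastic approximation, which moves $h$ toward the maximizer as it samples, has polynomial cost (see De Bortoli et al., 2021, for such methods).

### 2.4 Comparison with Earlier Work

**Monte Carlo Estimation of Surfaces** Buta and Doss (2011), Doss and Park (2018), Doss and Linero (2024) and Papaspiliopoulos et al. (2026) estimate $m(\cdot)$ by reweighting, with theory for fixed $k$. Harris and Kolmogorov (2020) give nearly optimal sample sizes for one-parameter exponential families sampled adaptively. Regression on simulation output has been used for value-of-information calculations (Strong et al., 2014), and the criterion for $\tilde L$ is denoising score matching (Vincent, 2011). What Theorem 2 adds is the dependence on dimension.

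**Estimation of Gaussian Mixtures** For independent draws, Theorem 1 concerns estimation of $\mu*\phi_1$. Goldfeld et al. (2020) bound the total variation error of $\hat p_n$ by $C^kn^{-1/2}$ for sub-Gaussian $\mu$. The bounds of Saha and Guntuboyina (2020) for nonparametric maximum likelihood are also exponential in $k$. Log-concavity without smoothing does not remove the curse of dimensionality (Kim and Samworth, 2016).

Gatmiry et al. (2024) obtain quasi-polynomial bounds by polynomial regression of scores when $\mu$ is supported on a small number of balls of constant radius. A member of $\mathcal M_\sigma$ can need exponentially many such balls. We know of no earlier subexponential bound for $\mathcal M_\sigma$ or for its strongly log-concave members.

**Heat Flow and Polynomials** Our method is a form of the logarithmic convexity argument of Agmon and Nirenberg (1967). The closest antecedent is Klartag and Putterman (2023), who showed that a Rayleigh quotient decreases along the heat flow of a log-concave measure. Lemma 4 follows their computation, retains the curvature term, and compares the result with the decay forced by vanishing moments. Lemma 3 is a nonlinear counterpart for relative Fisher information.

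Cordero-Erausquin (2017) improved the Poincaré inequality for functions orthogonal to $\mathcal P_1$. Milman (2018) compared the spectrum of a strongly log-concave measure with that of the Gaussian; the eigenfunctions there depend on the measure, which in our problem is unknown. Learning by low-degree approximation is studied by Klivans et al. (2008) for the Gaussian measure, and by Bizeul (2025) for log-concave measures with a given approximation rate.

## 3 Illustrations

### 3.1 Random Effects Models with Many Regression Coefficients

Let $\theta\mid h\sim\mathcal N_d(Wh,\mathrm{Id})$ for a design matrix $W$. Let $\pi_h$ be centered normal with precision $\Lambda$, or flat, in which case $\Lambda=0$. Choose coordinates in which $W^\top W+\Lambda=\mathrm{Id}$. Then C2 holds with $X=W^\top\theta$.

Suppose that $\Lambda\succeq b\,\mathrm{Id}$ and $-\nabla^2\log\ell_y\succeq a\,\mathrm{Id}$, where $a+b>0$. The negative log posterior density of $\theta$ has Hessian

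$$
-\nabla^2\log\ell_y+\mathrm{Id}-WW^\top\succeq(a+b)\,\mathrm{Id}.
$$

The factors in (2.1) preserve this bound, and $X$ is a 1-Lipschitz function of $\theta$. Hence C3 holds with $\sigma^2=\max\{1,1/(a+b)\}$. The likelihood need not factor over the random effects, and their number $d$ does not appear in the chain lengths.

### 3.2 Failure of Rao-Blackwellization for Normal Means

Take the location model with $\ell_y=\phi_1$ and a flat hyperprior. Then $\theta_i\sim\phi_1$, $p=\phi_2$ and $E[\theta\mid h,y]=h/2$. Suppose that $n\le e^{k/16}$, with any dependence among the draws, and let $h\sim p$ be independent of the run.

Apply (1.1) to each coordinate of $\theta$. The resulting vector $\hat I_n(h)$ is a convex combination of the $\theta_i$, so

$$
E[h\cdot\hat I_n(h)]\le E\max_i h\cdot\theta_i\le\sqrt{2k}\sqrt{2\log n}\le k/2,
$$

whereas $E[h\cdot h/2]=k$. By the Cauchy-Schwarz inequality, $E|\hat I_n(h)-h/2|^2\ge k/8$. The mean squared error per coordinate is therefore at least $1/8$, although the target is linear.

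For the density, consider the set $\{h:\max_i h\cdot\theta_i\ge3k/4\}$. Its expected mass under $\hat p_n$ tends to one as $k\to\infty$, by the law of large numbers. Its expected mass under $p$ is at most $P(|h|^2>3k)+ne^{-3k/32}$, which tends to zero. Hence $E\|\hat p_n-p\|_{\rm TV}\to1$.

**Recapitulation** A single fully-Bayes run describes $I(\cdot)$ and $m(\cdot)$ over the posterior distribution of $h$ long before reweighting reveals them. It cannot in general locate the argmax. These are statements about growth in $k$, and our constants increase rapidly with $\sigma$. The results for $m$ require C2, so they do not cover the beta and Dirichlet examples of Doss and Linero (2024). The optimal dependence on $\epsilon$ in Theorem 2 remains open.

## Supplement: Proofs

We use the following standard facts (Bakry et al., 2014).

- A density $e^{-V}$ with $V-a|x|^2/2$ convex, $a>0$, has Poincaré constant $1/a$.
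- Poincaré constants add under convolution.
- Under a Gaussian measure, $\|q\|_{L_4}\le3^{D/2}\|q\|_{L_2}$ for $q\in\mathcal P_D$.

Under any log-concave measure the last inequality holds with $C^D$ in place of $3^{D/2}$, for an absolute $C$ (Carbery and Wright, 2001). For a tensor, $|\cdot|^2$ denotes the sum of the squared entries.

### S-1 Preliminaries

Let $\lambda$ be a distribution with $\int e^{a|x|^2}d\lambda<\infty$ for some $a>0$. Let $H_s=H_0+B_s$, where $H_0\sim\lambda$ and $B$ is an independent Brownian motion. The density of $H_s$ is $\lambda_s=\lambda*\phi_s=e^{-V_s}$, and

$$
\nabla V_s(h)=\frac{h-E[H_0\mid H_s=h]}{s},\qquad
\nabla^2V_s(h)=\frac{\mathrm{Id}}s-\frac{\operatorname{Cov}(H_0\mid H_s=h)}{s^2}.
\tag{S.1}
$$

Call a smooth function *tame* if it and all its derivatives grow at most polynomially in $h$, locally uniformly in $s>0$. Conditional moments of $H_0$ given $H_s=h$ grow polynomially. Indeed, $\lambda_s(h)$ is at least a constant times $e^{-|h|^2/s}$, while the region $|x-h|>2|h|$ contributes at most a constant times $e^{-|h|^2/s}$ to $\int|x-h|^j\phi_s(h-x)\,\lambda(dx)$.

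It follows that $V_s$ is tame, and so is $E[f(H_0)\mid H_s=h]$ when $f$ grows polynomially. Since $\lambda_s$ has Gaussian tails, the differentiations and integrations by parts below are justified.

**Lemma 1** *Let $\mathcal D=\partial_s-\frac12\Delta+\nabla V_s\cdot\nabla$, and let $u=(u_i)$ be a tame vector-valued function. With all integrals taken against $\lambda_s$,*

$$
\frac d{ds}\int|u|^2=-\int|\nabla u|^2+2\int u\cdot\mathcal Du,\qquad
\mathcal D\nabla u_i=\nabla\mathcal Du_i-\nabla^2V_s\nabla u_i,
\tag{S.2}
$$

$$
\Big(\int|\nabla u|^2\Big)^2\le\int|u|^2\ \int\Big(|\nabla^2u|^2+\sum_i\nabla u_i^\top\nabla^2V_s\nabla u_i\Big).
\tag{S.3}
$$

*Proof.* Let $L=\Delta-\nabla V_s\cdot\nabla$, so that $\int u\cdot Lu=-\int|\nabla u|^2$. Since $\partial_s\lambda_s=\frac12\Delta\lambda_s$, the derivative in (S.2) equals

$$
\int(2u\cdot\partial_su+u\cdot\Delta u+|\nabla u|^2)=\int(2u\cdot\mathcal Du+2u\cdot Lu+|\nabla u|^2).
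$$

This gives the first identity, and the second is the product rule. By Bochner's formula the last integral in (S.3) is $\int|Lu|^2$, so (S.3) is the Cauchy-Schwarz inequality. ∎

**Lemma 2** *Let $\nu$ have all exponential moments and Poincaré constant $\sigma^2$, and let $\nu^z$ be the distribution proportional to $e^{z\cdot x}\nu(dx)$. For a vector-valued $G\in L_2(\nu)$ and $j\ge0$, the derivative $\nabla_z^j\int G\,d\nu^z$ at $z=0$ has norm at most $j!\,\sigma^j\|G\|_\nu$.*

*Proof.* This is the usual iteration of the Poincaré inequality on Appell polynomials. Let $A_j(x)$ be the $j$th derivative of $(d\nu^z/d\nu)(x)$ at $z=0$. Then $A_0=1$, and $A_j$ has mean zero for $j\ge1$. For a symmetric tensor $T$ with slices $T_1,\dots,T_k$, we have $\partial_i\langle T,A_j\rangle=j\langle T_i,A_{j-1}\rangle$. By induction,

$$
\|\langle T,A_j\rangle\|_\nu^2\le\sigma^2j^2\sum_i\|\langle T_i,A_{j-1}\rangle\|_\nu^2\le(j!\,\sigma^j)^2|T|^2.
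$$

The derivative in question is $\int G\otimes A_j\,d\nu$. Apply duality to each component of $G$ and sum the squares. ∎

Now take $\lambda=\mu\in\mathcal M_\sigma$ and $s\ge1/2$. The distribution of $X=H_0$ given $H_s=h$ is (2.1) with $z=h/s$ and $t=1/s$. By (S.1), and by Lemma 2 applied to a centered linear function, for every fixed vector $v$,

$$
\alpha_s\,\mathrm{Id}\preceq\nabla^2V_s\preceq\frac{\mathrm{Id}}s,\qquad
|\nabla^2(v\cdot\nabla V_s)|\le\frac{2\sigma^3|v|}{s^3},\qquad\text{where }\alpha_s=\frac1s-\frac{\sigma^2}{s^2}.
\tag{S.4}
$$

The case $t=0$ of (2.1) bounds the Hessian of the cumulant generating function, so

$$
Ee^{z\cdot(X-EX)}\le e^{\sigma^2|z|^2/2}.
\tag{S.5}
$$

Finally we verify C1 for the Gibbs sampler, following Chen et al. (2022). For a centered bounded $f$, the function $u=E[f(X)\mid H_s=\cdot]$ satisfies $\mathcal Du=0$. Since $\mu_s$ has Poincaré constant $\sigma^2+s$, (S.2) gives $\frac d{ds}\int u^2\le-(\sigma^2+s)^{-1}\int u^2$. The squared maximal correlation of $\theta$ and $h$ is thus at most $\gamma=\sigma^2/(1+\sigma^2)$. Correlations at lag $j\ge1$ are at most $\gamma^{j-1/2}$, and summing them shows that $\tau=2/(1-\gamma)$ suffices.

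### S-2 Proof of Theorem 1, Part 1

**Lemma 3** *Let $\mu,\mu'\in\mathcal M_\sigma$ and $S=4\sigma^2k$. If $\|\mu_1-\mu_1'\|_{\rm TV}>\epsilon$, then $\|\mu_S-\mu_S'\|_{\rm TV}\ge k^{-C\log(k/\epsilon)}$.*

*Proof.* Let $X\sim\mu$ and $X'\sim\mu'$. We may assume that $\|\mu_S-\mu'_S\|_{\rm TV}\le1/2$. Chebyshev's inequality along the line joining the means then gives $|EX-EX'|^2\le32S$.

Write $\mu_s=e^{-V_s}$ and $\mu'_s=e^{-U_s}$, and put $\psi=U_s-V_s$, $v=\nabla\psi$ and $M=\nabla^2\psi$. With integrals against $\mu_s$, define

$$
K(s)=\int\psi,\qquad F(s)=\int|v|^2,\qquad G(s)=\int|M|^2,\qquad r=G/F.
$$

Here $F>0$ because $\mu\ne\mu'$.

*Step 1: the quantity $1+sr(s)$ is almost nonincreasing.* The heat equation gives $\mathcal D\psi=-\frac12|v|^2$. Applying the second identity in (S.2) twice, we get

$$
\mathcal Dv=-\nabla^2U_s\,v,\qquad
\mathcal DM=-\nabla^2U_s\,M-M\,\nabla^2V_s-\sum_jv_j\nabla^2\partial_jU_s.
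$$

By (S.2) and (S.4), for $s\ge1/2$,

$$
-r-2/s\le(\log F)'\le-r-2\alpha_s,
\tag{S.6}
$$

$$
G'\le-\int|\nabla M|^2-2\int\operatorname{tr}(M\nabla^2V_sM)-2\alpha_sG+4\sigma^3s^{-3}\sqrt{FG}.
$$

Inequality (S.3) for $u=v$ says that $\int|\nabla M|^2+\int\operatorname{tr}(M\nabla^2V_sM)\ge G^2/F$. Hence

$$
G'\le-G^2/F-3\alpha_sG+4\sigma^3s^{-3}\sqrt{FG}.
$$

In $r'=G'/F-r(\log F)'$ the terms in $r^2$ now cancel, leaving

$$
r'\le\Big(-\frac1s+\frac{3\sigma^2}{s^2}\Big)r+\frac{4\sigma^3}{s^3}\sqrt r.
$$

Since $\sqrt r\le1+sr$, this gives $(1+sr)'\le7\sigma^3s^{-2}(1+sr)$. Therefore

$$
1+s\,r(s)\le e^{14\sigma^3}\big(1+s_0\,r(s_0)\big),\qquad s\ge s_0\ge1/2.
\tag{S.7}
$$

*Step 2: a time at which $r$ is small.* We have $K'=\int(\mathcal D\psi+L\psi)=-F/2$. By convexity of relative entropy, $K(s)\le E|X-X'|^2/(2s)\to0$. The upper bound in (S.6) gives $F(s)\le e^{2\sigma^2}F(1)/s^2$ for $s\ge1$. By Pinsker's inequality,

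$$
2\epsilon^2\le K(1)=\frac12\int_1^\infty F(s)\,ds\le CF(1).
$$

The field $\nabla V_{1/2}$ is $C$-Lipschitz and has mean zero under $\mu_{1/2}$, so $|\nabla V_{1/2}(h)|\le C(|h-EX|+\sqrt k)$. The same bound holds for $\nabla U_{1/2}$, because the means are within $C\sqrt k$. Hence $F(1/2)\le Ck$. Integrating the upper bound in (S.6),

$$
\int_{1/2}^1r(s)\,ds\le\log\frac{F(1/2)}{F(1)}+C\le C\log(k/\epsilon).
$$

So $r(s_0)\le C\log(k/\epsilon)$ for some $s_0\in[1/2,1]$.

*Step 3: propagation to time $S$.* By (S.7) and the lower bound in (S.6), $F(s)\ge F(1)s^{-C\log(k/\epsilon)}$ for $s\ge1$. Consequently

$$
K(S)\ge\frac12\int_S^{S+1}F(s)\,ds\ge k^{-C\log(k/\epsilon)}.
$$

Jensen's inequality gives $0\le V_S(h)-\frac k2\log(2\pi S)\le E|h-X|^2/(2S)$, and similarly for $U_S$. At time $S$ we thus have $|\psi(h)|\le C(1+|h-EX|^2/S)$, and so $\int\psi^2(\mu_S+\mu_S')\,dh\le Ck^2$. Adding the relative entropy in the other direction, which is nonnegative, and using the Cauchy-Schwarz inequality,

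$$
K(S)\le\int\psi\,(\mu_S-\mu_S')\,dh\le Ck\,\|\mu_S-\mu_S'\|_{\rm TV}^{1/2}.
$$

The two bounds on $K(S)$ prove the lemma. ∎

To prove Part 1, translate so that $EX=0$. We use the identity

$$
\int\frac{\phi_s(h-x)\phi_s(h-x')}{\phi_s(h)}\,dh=e^{x\cdot x'/s}.
\tag{S.8}
$$

By the Cauchy-Schwarz inequality and C1,

$$
4E\|\hat p_{n,S}-\mu_S\|_{\rm TV}^2\le E\int\frac{(\hat p_{n,S}-\mu_S)^2}{\phi_S}\,dh\le\frac\tau n\,Ee^{|X|^2/S}.
$$

For an independent $\xi\sim\phi_1$, (S.5) gives

$$
Ee^{|X|^2/S}=Ee^{\sqrt{2/S}\,\xi\cdot X}\le(1-2\sigma^2/S)^{-k/2}\le2.
$$

Let $\eta=\sqrt{\tau/(n\delta)}$. With probability at least $1-\delta$ we have $\|\hat p_{n,S}-\mu_S\|_{\rm TV}\le\eta$, and then $\|\tilde\mu_S-\mu_S\|_{\rm TV}\le2\eta+1/n\le3\eta$. For $n$ as in the theorem this is below the bound in Lemma 3, so $\|\tilde p-p\|_{\rm TV}\le\epsilon$. ∎

### S-3 Approximation by Polynomials

For $\lambda$ as in Section S-1, define $Q_tf=E[f(H_0)\mid H_t=\cdot]$ and $P_t\varphi=\varphi*\phi_t$. The map $Q_t:L_2(\lambda)\to L_2(\lambda_t)$ is a contraction with adjoint $P_t$. Thus $A=P_tQ_t$ is a positive contraction on $L_2(\lambda)$, and

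$$
\|u-Au\|_\lambda^2\le\langle u,u-Au\rangle_\lambda=E\operatorname{Var}\big(u(H_0)\mid H_t\big).
\tag{S.9}
$$

**Lemma 4** *Suppose that $\nabla^2V_s\succeq(\omega'(s)/\omega(s))\,\mathrm{Id}$ for all $s>0$, where $\omega$ is positive and smooth on $[0,\infty)$ and $\omega(s)/s\to1$ as $s\to\infty$. Then, for all $\varphi\in L_2(\lambda_t)$,*

$$
\inf_{q\in\mathcal P_D}\|P_t\varphi-q\|_\lambda\le\exp\Big(-\frac{D+1}2\int_0^t\frac{ds}{\omega(s)}\Big)\|\varphi\|_{\lambda_t}.
$$

*Proof.* By duality it suffices to bound $\|Q_tf\|_{\lambda_t}/\|f\|_\lambda$ by the same factor for nonzero $f\perp\mathcal P_D$. By density we may take $f$ to be a bounded function minus a polynomial.

Let $u=Q_sf$, which satisfies $\mathcal Du=0$. With integrals against $\lambda_s$, put $N=\int u^2>0$, $J=\int|\nabla u|^2$ and $R=J/N$. Lemma 1 gives $N'=-J$ and

$$
J'=-\int|\nabla^2u|^2-2\int\nabla u^\top\nabla^2V_s\nabla u\le-\frac{J^2}N-\frac{\omega'}\omega J.
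$$

Hence $R'\le-(\omega'/\omega)R$, so $\omega R$ is nonincreasing.

Next we examine large $s$. Translate so that $EH_0=0$. Jensen's inequality gives $\lambda_s\ge\phi_s/2$ for large $s$, and then by (S.8)

$$
N(s)=\int\frac{[(f\lambda)*\phi_s]^2}{\lambda_s}\,dh\le2\iint f(x)f(x')e^{x\cdot x'/s}\lambda(dx)\lambda(dx')=O(s^{-D-1}).
$$

The last step holds because the Taylor terms of degree at most $D$ integrate to zero, while the Gaussian tails of $\lambda$ control the remainder. The implied constant may depend on $k$ and $f$; only the exponent will be used.

Suppose that $\omega(s_0)R(s_0)=\beta<D+1$ for some $s_0>0$. Then $(\log N)'=-R\ge-\beta/\omega$ for $s\ge s_0$, so $N(s)\ge s^{-\beta-o(1)}$, a contradiction. Therefore $(\log N)'\le-(D+1)/\omega$ for all $s>0$. Integrate, using $N(0+)\le\|f\|_\lambda^2$. ∎

If $\lambda$ is strongly log-concave, the covariance in (S.1) is at most $s/(1+s)$ times the identity. We may then take $\omega(s)=1+s$, which proves (2.2).

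For the rest of this section let $p=\mu_1$ with $\mu\in\mathcal M_\sigma$. Put $\rho=2\sigma$ and, for tame $u$, define

$$
[u]=\sup_{j\ge0}\frac{\|\nabla^ju\|}{j!\,\rho^j}.
$$

**Lemma 5** *For every tame $u$ and $D\ge1$ there is $q\in\mathcal P_D$ such that*

$$
\|u-q\|+\|\nabla u-\nabla q\|\le Ce^{-cD^{1/3}}[u].
$$

*Proof.* Assume $[u]=1$. Let $l=\lceil D^{1/3}\rceil$, and define $t$ by $\sqrt{2t}=1/(32\rho l)$. Take $Q_t$ and $A$ with base distribution $p$. In terms of the process started at $X\sim\mu$, this means $Q_tw=E[w(H_1)\mid H_{1+t}=\cdot]$. We first prove three inequalities for tame $w$.

*(a) $\|w-Aw\|\le\sqrt{2t}\,\|\nabla w\|$.* By (S.4), the negative log density of $H_1$ given $H_{1+t}$ has Hessian at least $(1/t-\sigma^2)\mathrm{Id}\succeq\mathrm{Id}/(2t)$. Apply its Poincaré inequality in (S.9).

*(b) $[Aw]\le2[w]$.* Let $\mu^h$ be the distribution of $X$ given $H_{1+t}=h$. With $\xi\sim\phi_1$, the Brownian bridge formula gives

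$$
Q_tw(h)=\int E\,w\Big(\frac{h+tx}{1+t}+\sqrt{\frac t{1+t}}\,\xi\Big)\,\mu^h(dx).
$$

Differentiate by Leibniz's rule, using Lemma 2 for the derivatives that fall on $\mu^h$. This yields

$$
|\nabla^jQ_tw|\le\sum_{i=0}^j\binom ji\,i!\,\sigma^i\big(Q_t|\nabla^{j-i}w|^2\big)^{1/2}.
$$

The $L_2(\mu_{1+t})$ norm of the right side is at most $j!\rho^j[w]\sum_i2^{-i}$. Since $P_t$ is a contraction that commutes with $\nabla$, (b) follows.

*(c) $\|\nabla w\|\le16\rho l\max\{\|w\|,8^{-l}[w]\}$.* Let $a_j=\|\nabla^jw\|$. Apply (S.3) to $\nabla^{j-1}w$. Since $\nabla^2V_1\preceq\mathrm{Id}$, we get $a_j^2\le a_{j-1}(a_{j+1}+a_j)$. Thus the ratios $a_{j+1}/a_j$ fall by at most one at each step. If $a_1>16\rho l\,a_0$, the first $l$ ratios exceed $8\rho l$, and so

$$
(8\rho l)^{l-1}a_1\le a_l\le(\rho l)^l[w].
$$

This proves (c).

Now set $w_0=u$ and $w_{j+1}=w_j-Aw_j$. By (b), $[w_j]\le3^j$. Induction using (c) and (a) then gives

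$$
\|w_j\|\le2^{-j},\qquad\|\nabla w_j\|\le16\rho l\,2^{-j},\qquad0\le j\le l.
$$

Moreover $u-w_l=P_t\varphi$, where $\varphi=Q_t\sum_{j<l}w_j$ has norm at most $2$ in $L_2(\mu_{1+t})$.

Let $s_1=1+t/2$. By (S.4), Lemma 4 applies to $\lambda=\mu_{s_1}$ with $\omega(s)=(s+s_1)e^{\sigma^2/(s+s_1)}$. It gives $q_0\in\mathcal P_D$ such that $\zeta=P_{t/2}\varphi-q_0$ has norm at most $2e^{-cDt}$ in $L_2(\mu_{s_1})$.

Put $q=P_{t/2}q_0\in\mathcal P_D$, so that $u-q=w_l+P_{t/2}\zeta$. Differentiation of the Gaussian kernel gives $|\nabla P_{t/2}\zeta|^2\le(2/t)P_{t/2}(\zeta^2)$. Hence

$$
\|u-q\|+\|\nabla u-\nabla q\|\le Cl\big(2^{-l}+e^{-cD/l^2}\big),
$$

which proves the lemma. ∎

### S-4 Proof of Theorem 2

*Approximation error.* For Part 1, suppose first that $g$ is bounded. By C2, $I(h)=E[\bar g(X)\mid H_1=h]$, where $\bar g(X)=E[g(\theta)\mid X,y]$. Lemma 2 gives $[I]\le(Eg^2)^{1/2}$. By Lemma 5, $I$ is within $Ce^{-cD^{1/3}}(Eg^2)^{1/2}$ of $\mathcal P_D$. This bound extends to square-integrable $g$ by continuity.

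For Part 2, let $V=-\log p$. By (S.1) and Lemma 2, $\|\nabla^j\partial_iV\|\le2\,j!\,\sigma^{j+1}$ for all $i$ and all $j\ge0$. Together with the Poincaré inequality for $p$, this gives $[V-EV]\le C\sqrt k$. By Lemma 5, $\nabla\log p$ is within $C\sqrt k\,e^{-cD^{1/3}}$ of $\nabla\mathcal P_D$.

For Part 3, C4 gives $\|\nabla I\|^2\le\kappa$. Take $\lambda=p$ in (S.9). The conditional distribution there has Poincaré constant $t$, so $\|I-AI\|\le\sqrt{t\kappa}$. By (2.2), $AI$ is within $(1+t)^{-(D+1)/2}$ of $\mathcal P_D$. Choose $t=\epsilon^2/(16\kappa)$.

For large $C_1$, the approximation error is thus at most $\epsilon/2$ in Parts 1 and 3, and at most $\epsilon/(4\sigma)$ in Part 2.

*Fourth moments.* We claim that $\|q\|_{L_4(p)}\le K\|q\|$ for $q\in\mathcal P_D$, with $K=(CkD)^D$. Under C4 this follows from the Carbery-Wright inequality.

Under C2 and C3, center $X$ and put $n_q(x)=\|q(x+\cdot)\|_{\phi_1}$, so that $\|q\|^2=En_q(X)^2$. By Markov's inequality there is $x_0$ with $|x_0|\le2\sigma\sqrt k$ and $n_q(x_0)\le2\|q\|$. A unit directional derivative has operator norm at most $\sqrt D$ on $\mathcal P_D\subset L_2(\phi_1)$. Taylor's formula therefore gives

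$$
n_q(x)\le e^{\sqrt D}(1+|x-x_0|)^Dn_q(x_0).
$$

Since $\|q\|^4_{L_4(p)}\le9^DEn_q(X)^4$, the claim follows from (S.5). It extends to vector-valued polynomials by Minkowski's inequality.

*Sampling error.* Let $Z$ be the response, which is $g(\theta)$ or $X-h$. Its $L_4$ norm is at most $b=2\sqrt k$. Take an $L_2(p)$-orthonormal basis of the regression space, which is $\mathcal P_D$ or $\nabla\mathcal P_D$ and has dimension $N\le(k+1)^D$.

Let $\hat\Gamma$ be the empirical Gram matrix. Let $\beta$ and $\hat\beta$ be the vectors of true and empirical inner products of $Z$ with the basis. Then $|\beta|\le b$, and by C1,

$$
E|\hat\Gamma-\mathrm{Id}|^2\le\tau N^2K^4/n,\qquad E|\hat\beta-\beta|^2\le\tau NK^2b^2/n.
$$

Put $\eta^2=2\tau N^2K^4/(n\delta)$. With probability at least $1-\delta$, both $|\hat\Gamma-\mathrm{Id}|\le\eta$ and $|\hat\beta-\beta|\le\eta b$. If $\eta\le1/2$, the least squares coefficients then satisfy $|\hat\Gamma^{-1}\hat\beta-\beta|\le4\eta b$.

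In all three parts $1/\epsilon\le e^{CD}$. So for large $C_2$ the sampling error is at most $\epsilon/2$ in Parts 1 and 3, and at most $\epsilon/(4\sigma)$ in Part 2. This proves Parts 1 and 3. In Part 2 we obtain $\|\nabla\tilde L-\nabla\log p\|\le\epsilon/(2\sigma)$, and the Poincaré inequality for $p$, with constant $1+\sigma^2$, completes the proof. ∎

### S-5 Proof of Theorem 1, Part 2

Let $b=\lfloor\sqrt k\rfloor$, and let $D$ be the largest odd integer with $108^D\le k^{1/4}$. Inner products in this proof refer to the standard Gaussian measure on $\mathbb R^b$. The Hermite polynomials of degree exactly $D$ span a space of dimension $N\ge(b/D)^D$.

*A packing.* Draw $q_1,\dots,q_J$ independently and uniformly from the unit sphere of this space, where $J=\lfloor\exp(N9^{-D}/16)\rfloor$. Put $f_a=\operatorname{sign}q_a$, which is odd and so has mean zero. Hölder's inequality gives

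$$
\langle f_a,q_a\rangle=\|q_a\|_{L_1}\ge\|q_a\|_{L_4}^{-2}\ge3^{-D}.
$$

For $a'\ne a$, the spherical cap bound gives $P(\langle f_{a'},q_a\rangle>3^{-D}/2)\le\exp(-N9^{-D}/8)$. By a union bound we can fix a choice for which

$$
\langle f_a-f_{a'},q_a\rangle\ge3^{-D}/2\qquad\text{for all }a\ne a'.
\tag{S.10}
$$

*The models.* Let $T_rf(z)=Ef(rz+\sqrt{1-r^2}\,\xi)$ with $\xi$ standard normal. The function $T_{1/2}f_a$ and its unit directional derivatives of orders one and two are bounded by absolute constants.

Divide the first $b^2$ coordinates of $x\in\mathbb R^k$ into blocks $x^{(1)},\dots,x^{(b)}$ of size $b$. For a small absolute constant $\eta$, define

$$
\mu^a(x)=\phi_{1/2}(x)\prod_{j=1}^b\Big(1+\eta\,T_{1/2}f_a\big(\sqrt2\,x^{(j)}\big)\Big).
$$

The Hessian of $-\log\mu^a$ is block diagonal and at least $(2-C\eta)\mathrm{Id}\succeq\mathrm{Id}$. Take $\mu^a$ as the likelihood, so that $p^a=\mu^a*\phi_1$.

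*Separation.* Under $p^a$ the blocks of $h/\sqrt{3/2}$ are independent. Each has density $1+\eta T_rf_a$ relative to the standard Gaussian measure, with $r^2=1/12$. The operator $T_r$ is self-adjoint and $T_rq_a=r^Dq_a$. By (S.10), two such densities are at squared $L_2$ distance at least $\eta^2108^{-D}/4$.

These densities are at most $2$, so the Hellinger affinity of $p^a$ and $p^{a'}$ is at most $\exp(-b\eta^2108^{-D}/64)$. This tends to zero. For large $k$, the $p^a$ are therefore more than $2/3$ apart in total variation, and an estimate with error at most $1/3$ identifies $a$.

*Information.* The relative entropy of $\mu^a$ with respect to $\phi_{1/2}$ is at most $b$. The distribution of $h$ given $\theta$ is the same in all the models. By the chain rule, the mean relative entropy between the corresponding distributions of $\theta$ given $h$ is also at most $b$.

Hence, for either kind of exact run, model $a$ has relative entropy at most $nb$ with respect to the model with likelihood $\phi_{1/2}$. By Fano's inequality, the average probability of identifying $a$ is at most $(nb+\log2)/\log J$. Since $\log J\ge(b/(9D))^D/32$ and $D\asymp\log k$, this tends to zero when $n\le k^{c\log k}$ with $c$ small. ∎

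### S-6 Proof of Theorem 3

By the chi-squared tail bounds there is $c_0>0$ such that

$$
\int_{|x|^2\le0.45k}\phi_{1/2}\le e^{-c_0k},\qquad\int_{|x|^2>0.4k}\phi_{1/3}\le e^{-c_0k}.
\tag{S.11}
$$

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ up to $0.4$ and vanishes from $0.45$ on. Put $w(x)=\eta\sqrt k\,x_1\,\chi(|x|^2/k)$. Then $|w|\le\eta k$ and $|\nabla w|\le C\eta\sqrt k$, and $\nabla^2w$ has operator norm at most $C\eta$. Choose $\eta\le c_0/4$ so small that the last bound is at most $1$. For a point $a\in\mathbb R^k$, the likelihoods

$$
\ell_0(\theta)=e^{-|\theta-a|^2},\qquad\ell_1(\theta)=e^{-|\theta-a|^2+w(\theta-a)}
$$

define location models. Under any common prior, their posterior densities differ by a factor of at most $e^{2\eta k}\le e^{c_0k/2}$.

*Parts 1 and 2.* By (S.1), in both models $-\nabla^2\log m$ lies between $\mathrm{Id}/2$ and $\mathrm{Id}$. Thus the maximizers are unique, and $h_0^*=a$ by symmetry.

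Given $h=a$, the variable $x=\theta-a$ has density $\phi_{1/3}$ in model 0. In model 1 its density is proportional to $e^{-3|x|^2/2+w(x)}$, so by (S.11) the event $|x|^2>0.4k$ has probability at most $e^{-c_0k/2}$. Off this event $\partial_1w=\eta\sqrt k$. Integration by parts now gives, in model 1 and for large $k$,

$$
\partial_1\log m(a)=E[x_1\mid h=a]=\tfrac13E[\partial_1w(x)\mid h=a]\ge\eta\sqrt k/4.
$$

This proves Part 2. Since $\nabla\log m$ is 1-Lipschitz and vanishes at $h_1^*$, it also proves Part 1.

*Part 3.* Let $B_a=\{\theta:|\theta-a|^2\le0.45k\}$. We choose $a$ so that $B_a$ has posterior probability at most $e^{-c_0k}$ in model 0. For a flat hyperprior, any $a$ works by (S.11). For a proper one, let $\nu=\pi_h*\phi_1$ be the marginal prior of $\theta$. Fubini's theorem and (S.11) give

$$
\int\!\!\int_{B_a}e^{-|\theta-a|^2}\nu(\theta)\,d\theta\,da\le e^{-c_0k}\iint e^{-|\theta-a|^2}\nu(\theta)\,d\theta\,da,
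$$

so a suitable $a$ exists.

In model 1 the set $B_a$ then has posterior probability at most $\Delta=e^{-c_0k/2}$. The two posteriors agree conditionally on $\theta\notin B_a$, so the joint posteriors of $(h,\theta)$ are within $\Delta$ in total variation. This proves Part 3 for independent draws.

For the Gibbs sampler, the updates of $h$ are identical in the two models. The updates of $\theta$ are within $2\Delta$ in total variation, on average over the stationary distribution of $h$ in model 0. Coupling the runs one step at a time bounds their distance by $2n\Delta$.

The final assertion of the theorem is Le Cam's two-point bound. ∎
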